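# UNIVERSALLY CONSISTENT BLIND DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector time series is the sum of at most $R$ independent, i.i.d., non-Gaussian inputs, each passed through an unknown linear filter, and of Gaussian noise having a spectral density. This paper constructs one estimator, depending only on $R$ and the dimension, whose $R$ outputs almost surely approach every true filter, up to scale and delay, whenever the series defining the model converge. No moments, densities, decay rates or invertibility are assumed, and there may be more inputs than sensors. The estimator also tolerates arbitrary corruption of a sufficiently small fraction of the data. If there is no noise and the number of inputs is known, it reconstructs every input that could be linearly reconstructed by someone who knew the system. The reason is that the filters, although discontinuous for weak convergence, are continuous functionals of the process for Ornstein's $\bar d$ distance. In contrast, the number of inputs cannot be consistently estimated, and the filters have no shrinking nonparametric confidence sets at the usual levels.

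*Key words and phrases.* Blind deconvolution, source separation, linear process, $\bar d$ distance, universal consistency, qualitative robustness.

## 1. Introduction

Let $X_t\in\mathbf R^d$, $t\in\mathbf Z$, be the output of a *linear system*

$$
X_t=\mu+\sum_{k=1}^r\sum_{j\in\mathbf Z}a_k(j)Z^k_{t-j}+Y_t. \tag{1.1}
$$

The *inputs* $Z^1,\dots,Z^r$ are independent real i.i.d. sequences, none of them Gaussian or constant. The noise $Y$ is an independent, centered, stationary Gaussian process with a spectral density matrix, possibly zero. The series converge almost surely, perhaps after constants are subtracted from their terms. This forces the *filters* $a_k$ to lie in $\ell^2(\mathbf Z;\mathbf R^d)$, and we scale them to have norm 1. Inputs whose filters agree up to sign and shift are merged. Nothing else is assumed.

Blind deconvolution is the problem of finding the filters, and if possible the inputs, from $X_1,\dots,X_n$. Seismic deconvolution, channel equalization, independent component analysis and the estimation of structural impulse responses all take this form.

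Donoho [(1988), Section 7.1] names deconvolution as one origin of his work on one-sided inference. The minimum entropy method of Wiggins (1978) and Donoho (1981) seeks the inverse filter making the marginal distribution least Gaussian. Its justification needs regularity conditions that data cannot verify, and Donoho proposed to avoid them by using the lower envelope of the criterion. But no affine invariant criterion of the marginal can work for all inputs. With a Cauchy input, every filtered version of the data has a Cauchy marginal. Moreover, an inverse filter need not exist.

The question remains whether *any* method works without regularity conditions. This paper shows that one does. Fit a linear process to the empirical distribution of long blocks, by minimum transportation distance per observation. Then the fitted filters approach the true ones, in $\ell^2$ and up to sign and shift, for every system (1.1). The method needs only an upper bound on $r$.

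The consistency results known to us impose substantial further structure. They use invertibility with conditions on the input law [Benveniste, Goursat and Ruget (1980), Gamboa and Gassiat (1996), Sun and Donoho (2021)], higher cumulants [Lii and Rosenblatt (1982), Velasco and Lobato (2018)], or a memoryless invertible mixture [Chen and Bickel (2005)]. A separate literature asks whether the *law* of $X$ determines the filter. For one input, see Findley (1986), Cheng (1992), who assumes finite variance and an invertibility condition, and Gouriéroux and Zakoïan (2015), who treat stable domains of attraction. For memoryless mixtures, see Kagan, Linnik and Rao (1973) and Eriksson and Koivunen (2004).

A uniqueness lemma of that kind is one ingredient here, but uniqueness does not imply that estimation is possible. The law of $X$ also determines $r$, and $r$ has no consistent estimator. The main work is to prove that the filters are *continuous* in a metric in which the law can be estimated.

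Section 2 shows what cannot be done. Section 3 constructs the estimator and deduces its consistency from the continuity theorem, which is proved in Section 4. Section 5 reconstructs the inputs. Sections 6 and 7 contain examples and discussion. The uniqueness lemma is in the Appendix.

*Some notation.* The $\ell^2$ norm is $\|\cdot\|$, and $\mathbf 1_j$ is the unit impulse at $j$. Unit filters are compared by

$$
D(a,b)=\inf_{j\in\mathbf Z,\ \pm}\|a\pm b(\cdot-j)\|.
$$

This vanishes only if they agree up to sign and shift. Constants count as Gaussian variables.

A *linear process* is a sum as in (1.1) without $Y$, but with Gaussian inputs and repeated filters allowed. Taking a square root of the spectral matrix of $Y$ exhibits $X$, in law, as a linear process with $r+d$ inputs. A linear process has *span* $L$ if its filters vanish outside $[-L,L]$. We write $X^{[L]}$ for the truncation of $X$ to span $L$. It is $2L$-dependent, and $X_0^{[L]}\to X_0$ almost surely.

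Put $\rho(x,y)=\max_l|\arctan x_l-\arctan y_l|/\pi$. For stationary processes let

$$
\bar d(X,X')=\inf E\rho(X_0,X_0'),
$$

the infimum being over jointly stationary couplings. This is a metric on laws [Gray, Neuhoff and Shields (1975)]. Stationary couplings can be glued along a common process by conditional independence, so a coupling of linear processes can always be extended to their inputs.

Two classical theorems are used [Lukacs (1970)]. *Cramér's theorem* says that independent summands of a Gaussian variable are Gaussian. *Marcinkiewicz's theorem* says that a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian.

## 2. Nonexistence results

In this section $d=1$ and $Y=0$.

**THEOREM 2.1.** *No estimator $\hat r_n$ of $r$ is consistent in probability at all systems with $r\le2$, even if the inputs are known to be Laplace and the filters summable.*

**PROOF.** Suppose $\hat r_n$ is consistent. Let $Z,Z'$ be independent i.i.d. Laplace sequences, and start from $a^1=\mathbf 1_0+\mathbf 1_1$.

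Given a finitely supported $a^k$ with at least two nonzero terms and $\varepsilon_k>0$, the system $a^k*Z+\varepsilon_kZ'$ has two inputs. Choose $n_k>n_{k-1}$ so that $P\{\hat r_{n_k}=2\}>3/4$ for this system. Put $a^{k+1}=a^k+\varepsilon_k\mathbf 1_{N_k}$, with $N_k$ so large that the two summands use disjoint sets of inputs at times $1,\dots,n_k$. The first $n_k$ observations of $a^{k+1}*Z$ then have the law just considered.

That law has a density, and the later terms add an independent vector to these observations. By continuity of translation in $L_1$, they change the law by less than $1/4$ in variation if $\sum_{l>k}\varepsilon_l$ is small enough. Choose the $\varepsilon_l$ successively to meet all these requirements, and let $a=\lim a^k$. The system $a*Z$ has one input, yet $P\{\hat r_{n_k}=2\}>1/2$ for all $k$. □

The next result adapts a device of Bickel and Bühlmann (1996), which is to store a sample path in the filter.

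**THEOREM 2.2.** *Let $C_n$ be a confidence set for the filter, up to sign and shift, with coverage at least $1-\alpha$ at every one-input system. For every stationary process $X$, unit filter $b$ and $\eta>0$,*

$$
P_X\{D(a,b)<\eta\text{ for some }a\in C_n\}\ge1-e\alpha,
$$

*the event being assumed measurable.*

**PROOF.** Let $A\subset\mathbf R^n$ be the complementary event. Choose a unit filter $b'$ supported in some $[-L,0]$ with $D(b,b')<\eta$. For $x\in\mathbf R^N$, let $a_x$ equal $x$ on $[1,N]$ and $Mb'$ elsewhere, with $M$ so large that $D(a_x/\|a_x\|,b)<\eta$.

Drive $a_x$ by Bernoulli$(1/N)$ inputs. At most $N+n+L$ of them affect the sample. If the only nonzero one occurs at time $-s$, where $0\le s\le N-n$, the sample is $(x_{s+1},\dots,x_{s+n})$. Hence

$$
\alpha\ge \frac1N\Big(1-\frac1N\Big)^{N+n+L}\sum_{s=0}^{N-n}1_A(x_{s+1},\dots,x_{s+n}).
$$

Put $x=(X_1,\dots,X_N)$, take expectations and let $N\to\infty$. □

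So when $\alpha<1/(2e)$, a valid confidence set comes close to any two prescribed filters with probability at least $1-2e\alpha$, however large $n$ is.

## 3. Construction of the estimator

### 3.1. *The procedure*

Fix $R$. A *candidate* is a linear process of finite span, with rational coefficients and rational $\mu$, having $R+d$ inputs. The first $R$ inputs have nonzero filters and take finitely many rational values with rational probabilities. The other $d$ are standard Gaussian. List the candidates as $Q_1,Q_2,\dots$, with repetitions, so that $Q_k$ has span $k$. Truncating the filters and then discretizing shows that every system with $r\le R$ is a $\bar d$-limit of candidates.

Let $w_m$ be the transportation distance between laws on $(\mathbf R^d)^m$ for the cost $m^{-1}\sum_{t\le m}\rho(x_t,y_t)$. As an argument of $w_m$, a process stands for the law of its first $m$ values. Put $m=\lceil\sqrt{\log n}\,\rceil$, and let $P_n$ be the empirical law of the $n-m+1$ blocks of $m$ consecutive observations.

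**DEFINITION.** The *fit* $\hat Q_n$ is the first minimizer of $w_m(P_n,Q_k)$ over $k\le\sqrt m$. The estimates $\hat a_1,\dots,\hat a_R$ are its first $R$ filters, scaled to norm 1.

**THEOREM 3.1.** *Let $X$ be any system (1.1) with $1\le r\le R$, and put*

$$
\Delta_n=\max_{k\le r}\min_{i\le R}D(a_k,\hat a_i).
$$

(a) *(Consistency.) $\Delta_n\to0$ almost surely. In particular, if $R=r$, the estimates converge to the true filters after a permutation.*

(b) *(Robustness.) For each $\eta>0$ there is $\varepsilon>0$, depending on the system and on $R$, such that the following holds almost surely. For every sequence $(y_t)$ with*

$$
\limsup_n\frac1n\sum_{t\le n}\rho(X_t,y_t)\le\varepsilon, \tag{3.1}
$$

*the estimates computed from $y$ satisfy $\limsup\Delta_n\le\eta$.*

Condition (3.1) allows an adversary who sees the whole path to replace a fraction $\varepsilon$ of it.

### 3.2. *Convergence of the fit*

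This part follows the idea of Ornstein and Weiss (1990), who showed that Bernoulli processes can be estimated in $\bar d$ from one path.

**LEMMA 3.2.** *If $Q,Q'$ are linear processes of spans $L,L'$, then*

$$
\bar d(Q,Q')\le w_m(Q,Q')+2(L+L')/m.
$$

**PROOF.** Cut time into blocks of length $m$, with a uniformly random phase. In each block recompute $Q$, replacing the inputs from outside that block by fresh independent copies. The resulting process $Q^\circ$ has independent blocks, each with the $m$-block law of $Q$. It differs from $Q$ in at most $2L$ places per block, so $\bar d(Q,Q^\circ)\le2L/m$. Treat $Q'$ likewise. Coupling the blocks optimally and independently gives $\bar d(Q^\circ,Q'^\circ)\le w_m(Q,Q')$. □

**LEMMA 3.3.** *$w_m(P_n,X)\to0$ almost surely.*

**PROOF.** Suppose first that $X$ has span $L$. Partition $\mathbf R^d$ into $N$ cells of $\rho$-diameter at most $\eta$, so that each block determines one of $N^m=n^{o(1)}$ words. The blocks split into $m+2L$ classes, each consisting of independent blocks. By Hoeffding's inequality, for large $n$, the probability that some word frequency is in error by more than $\eta N^{-m}$ is at most

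$$
2N^m(m+2L)\exp\{-\eta^2N^{-2m}n/(m+2L)\}.
$$

This is summable, so eventually $w_m(P_n,X)\le2\eta$.

In general put $\varepsilon_L=E\rho(X_0,X_0^{[L]})$, which tends to 0. Replacing $X$ by $X^{[L]}$ moves the true block law by at most $\varepsilon_L$. By the ergodic theorem, it moves the empirical one by at most $\varepsilon_L+o(1)$. □

**LEMMA 3.4.** *Almost surely, for every $\varepsilon\ge0$ and every $y$ satisfying (3.1), the fit to $y$ has $\limsup\bar d(\hat Q_n,X)\le2\varepsilon$. For $y=X$, also $w_m(P_n,\hat Q_n)\to0$.*

**PROOF.** Let $P_n^y$ be the empirical block law of $y$. By Lemma 3.3, $w_m(P_n^y,X)\le\varepsilon+o(1)$. Each candidate eventually competes, $w_m\le\bar d$, and $X$ is a $\bar d$-limit of candidates. So $w_m(P_n^y,\hat Q_n)\le\varepsilon+o(1)$, and $w_m(\hat Q_n,X)\le2\varepsilon+o(1)$. Applying Lemma 3.2 to $\hat Q_n$ and $X^{[L]}$ gives

$$
\bar d(\hat Q_n,X)\le w_m(\hat Q_n,X)+2\varepsilon_L+2(L+\sqrt m)/m.
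$$

Let $n\to\infty$ and then $L\to\infty$. □

**PROOF OF THEOREM 3.1.** Combine Lemma 3.4 with Theorem 4.1 below, taking $K=R+d$. A non-Gaussian input of a candidate must be among its first $R$. Since the $a_k$ are at positive distance from one another, they are eventually matched to different estimates. □

## 4. Continuity of the filters

**THEOREM 4.1.** *Let $X$ be a system (1.1), $K$ an integer and $\eta>0$. There is $\delta>0$ with the following property. Every linear process $X'$ with at most $K$ inputs and $\bar d(X,X')<\delta$ has, for each $k\le r$, a non-Gaussian input whose unit filter $b$ satisfies $D(a_k,b)<\eta$.*

A wrong filter can imitate $X$ on a fixed window in three ways.

1. Rare large inputs can replay stored paths, as in Theorem 2.2.
2. The filter can split into distant pieces. With Poisson$(1/2)$ inputs, $(\mathbf 1_0+\mathbf 1_N)*Z$ is i.i.d. Poisson$(1)$ on windows of length $N$.
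3. Part of the filter can spread into many small coefficients, which look like Gaussian noise.

Sections 4.1–4.3 show in turn that $\bar d$ detects each of these.

We first reduce the problem. If the theorem fails, say for $k=1$, there are counterexamples $X^n$ with $\bar d(X^n,X)\to0$. By truncating, and halving $\eta$, we may suppose each has finite span. Add zero inputs so that there are exactly $K$. Now subtract an independent copy from each process. This preserves the filters and the convergence. By Cramér's theorem, it also preserves which inputs are Gaussian. We arrive at the following setting.

**(S)** *$X^n$ has $K$ inputs $W^{n,i}$ and finitely supported unit filters $b_i^n$. All inputs of $X$ and $X^n$ have nonnegative characteristic functions, and there are no centering constants. For each $n$, the two processes and their inputs are jointly stationary, and $X_0^n-X_0\to0$ in probability.*

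We shall often use the fact that, for independent symmetric vectors,

$$
P\{|A|>x\}\le2P\{|A+B|>x\}. \tag{4.1}
$$

### 4.1. *Large inputs*

**LEMMA 4.2.** *Under* (S), *the variables $W_0^{n,i}$ are tight.*

**PROOF.** Fix $\gamma>0$. Since the $X_0^n$ are tight, there is $\varepsilon>0$ such that $-\log E\exp(\sqrt{-1}\,sX^n_{0,l})\le\gamma$ for $|s|\le\varepsilon$, all $n$ and all coordinates $l$. Let $\phi$ be the characteristic function of $W=W_0^{n,i}$, and write $b=b_i^n$. As $1-\phi\le-\log\phi$,

$$
\sum_{j,l}\{1-\phi(sb(j)_l)\}\le d\gamma.
$$

Average over $0\le s\le\varepsilon$. Use $1-(\sin x)/x\ge\min(1,x^2)/7$, and $\min(1,c^2x^2)\ge c^2\min(1,x^2)$ for $|c|\le1$. Since $\|b\|=1$, we get $E\min(1,\varepsilon^2W^2)\le7d\gamma$. □

The part of $X^n$ due to inputs exceeding $T$ is

$$
S_t^{n,T}=\sum_{i,j}b_i^n(t-j)W_j^{n,i}\,1\{|W_j^{n,i}|>T\}.
$$

**LEMMA 4.3.** *Under* (S), *for every $\varepsilon>0$,*

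$$
\lim_{T\to\infty}\limsup_nP\{|S_0^{n,T}|>\varepsilon\}=0.
$$

The proof is a quantitative form of the disjointness of Bernoulli and zero entropy processes [Furstenberg (1967)].

**PROOF.** Otherwise there are a subsequence and $T_n\to\infty$ such that some coordinate $S^n_0$ of $S^{n,T_n}_0$ stays away from 0 in probability. Work with that coordinate of every process. Reversing the signs of the large inputs does not change their law, so

$$
X_0^n-2S_0^n\overset d=X_0^n.
$$

Thus $S_0^n$ is tight. Along a further subsequence, $(X_0,S_0^n)\Rightarrow(\xi,\sigma)$ with $\xi-2\sigma\overset d=\xi$. It suffices to show that $\xi$ and $\sigma$ are independent. The characteristic function of $\sigma$ then equals 1 near the origin, so $\sigma=0$, a contradiction.

Put $p_n=n^{-1}+2\sum_iP\{|W_0^{n,i}|>T_n\}$. By Lemma 4.2, $p_n\to0$. Fix $n$ and let $m\to\infty$. The vector $(S_1^n,\dots,S_m^n)$ involves at most $2Km$ input variables, and with probability tending to 1 at most $p_nm$ of them are large. It then lies in one of at most $\sum_{j\le p_nm}\binom{2Km}{j}$ fixed subspaces, each of dimension at most $p_nm$.

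Fix a level $y$. By the Vapnik–Chervonenkis bound for half-spaces [Dudley (1978)], the pattern $(1\{s_t>y\})_{t\le m}$ takes at most $\sum_{j\le p_nm+1}\binom mj$ values on each subspace. So, with probability tending to 1, the pattern of $S^n$ belongs to a deterministic set $\mathcal C\subset\{0,1\}^m$ with $\log|\mathcal C|\le\kappa_nm$, where $\kappa_n\to0$.

Let $f$ be continuous with $|f|\le1$, and put $F_t=f(X_t^{[L]})-Ef(X_t^{[L]})$. Split the times into $2L+1$ classes, on each of which the $F_t$ are independent. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$
E\max_{c\in\mathcal C}\Big|\sum_{t\le m}c_tF_t\Big|\le(2L+1)\sqrt{2m\log(2|\mathcal C|)}.
$$

Divide by $m$, use joint stationarity, and let $m\to\infty$:

$$
\big|\operatorname{Cov}\big(f(X_0^{[L]}),1\{S_0^n>y\}\big)\big|\le(2L+1)\sqrt{2\kappa_n}.
$$

Let $n\to\infty$ and then $L\to\infty$, with $y$ a continuity point of the law of $\sigma$. Independence follows. □

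### 4.2. *Large coefficients*

Pass to a subsequence along which $W_0^{n,i}\Rightarrow W^i$ for each $i$.

**LEMMA 4.4.** *There are an index $i$ with $W^i$ non-Gaussian and a number $c\ne0$ such that, along a subsequence and after shifting the filters,*

$$
\sup_j|b_i^n(j)-ca_1(j)|\to0.
$$

**PROOF.** To keep distant pieces of a filter in view, we enlarge the time axis. Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $G$ be the group of integer sequences $g=(g_n)$, two being identified if they agree for $\mathcal U$-almost all $n$. It is a torsion-free abelian group containing $\mathbf Z$. Define

$$
b_i(g)=\lim_{\mathcal U}b_i^n(g_n).
$$

Then $\sum_g|b_i(g)|^2\le1$.

Fix $t^1,\dots,t^q\in G$. We claim that the $\mathcal U$-limit in law of $(X^n_{t_n^p})_{p\le q}$ is

$$
\Big(\sum_i\sum_{g\in G}b_i(t^p-g)W_g^i\Big)_{p\le q}+B, \tag{4.2}
$$

where the $W_g^i$ are independent copies of $W^i$, the series converge, and $B$ is an independent centered Gaussian vector.

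Take $\gamma>0$ different from all the numbers $|b_i(g)|$. Call a pair $(i,j)$ *large* if $|b_i^n(t_n^p-j)|>\gamma$ for some $p$. Only finitely many pairs $(i,g)$ satisfy the corresponding inequality for $b_i$. For $\mathcal U$-almost all $n$, their representatives $(i,g_n)$ are exactly the large pairs, since a sequence of additional large pairs would define an additional $(i,g)$. Hence the sum of the large terms converges in law to the corresponding finite part $A_\gamma$ of (4.2).

The sum of the remaining terms is independent of the large terms. It is tight by (4.1), so it has a limit $B_\gamma$. Delete from it the inputs exceeding $T$. By Lemma 4.3 and (4.1), the change is small in probability for large $T$, uniformly in $\gamma$. What is left has independent centered terms bounded by $\sqrt q\,\gamma T$, with total variance at most $KqT^2$. At any fixed argument, its characteristic function is therefore within $O(\gamma T^3)$ of the Gaussian one with the same covariance.

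The limit law equals that of $A_\gamma+B_\gamma$ for every such $\gamma$, so both families are tight by (4.1). Tight partial sums of independent symmetric terms converge, and thus $A_\gamma$ converges as $\gamma\to0$. Letting $\gamma\to0$ and then $T\to\infty$ shows that any limit point of $B_\gamma$ is Gaussian. This proves (4.2).

Next consider $(X_{t_n^p})_{p\le q}$. Its limit law is that of the linear process on $G$ whose filters are those of $X$, extended by zero off $\mathbf Z$. This is exact for $X^{[L]}$, and we let $L\to\infty$. The two limits agree, because $X_t^n-X_t\to0$ in probability *uniformly in $t$*.

Lemma A.1 now provides $i$ with $W^i$ non-Gaussian and $b_i=ca_1(\cdot-g)$, where $c\ne0$. Shift $b_i^n$ by $g_n$, so that $b_i=ca_1$ on all of $G$. Then $\lim_{\mathcal U}\sup_j|b_i^n(j)-ca_1(j)|=0$. Otherwise the maximizing positions would define a point of $G$ where $b_i\ne ca_1$. Finally, pass to an ordinary subsequence. □

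### 4.3. *Small coefficients*

It remains to improve uniform convergence to $\ell^2$ convergence. Fix one output coordinate. In this subsection $X^n,X,b^n,b$ denote that coordinate of $X^n,X,b_i^n,ca_1$, and $W^n,W$ denote $W^{n,i},W^i$. Thus

$$
b^n=b+s^n,\qquad\|s^n\|_\infty\to0,\qquad\|s^n\|\le2.
$$

A hat denotes the Fourier series, and the circle has total mass 1.

As $X$ may have no moments, we work with $f(X)$, where $f=\arctan$. By symmetry, $f(X_t^n)$ and $f(X_t^{[L]})$ have mean zero. Put $\beta=Ef'(X_0)>0$. By (S),

$$
\lim_{L\to\infty}\limsup_nE\{f(X_0^n)-f(X_0^{[L]})\}^2=0, \tag{4.3}
$$

and the same holds for $f'$.

**LEMMA 4.5.** *If the real sequences $u^n$ are finitely supported, $\|\hat u^n\|_\infty\le2$ and $\|u^n\|_\infty\to0$, then $\langle u^n,s^n\rangle\to0$.*

**PROOF.** Put $F_n=\sum_tu_t^nf(X_t^n)$. For a centered stationary $V$, the spectral representation gives $E(\sum u_t^nV_t)^2\le4EV_0^2$. By (4.3), $F_n$ is thus close in mean square to $\sum u_t^nf(X_t^{[L]})$ when $L$ and $n$ are large. The latter has bounded variance. By finite dependence, its cumulant of order $p\ge3$ is $O(\sum|u_t^n|^p)$, which tends to 0. Hence every limit law of $F_n$ is Gaussian.

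Let $F_n^\circ$ be $F_n$ with the single input $W_0^n$ replaced by zero. Taylor's formula gives

$$
\Big|F_n-F_n^\circ-W_0^n\sum_tu_t^nb_t^nf'(X_t^n)\Big|\le(W_0^n)^2\|u^n\|_\infty.
$$

The weights $u_t^nb_t^n$ have $\ell^1$ norm at most 2 and $\ell^2$ norm tending to 0. By (4.3) for $f'$ and finite dependence, $\sum u_t^nb_t^n\{f'(X_t^n)-\beta\}\to0$ in mean. Therefore

$$
F_n=F_n^\circ+\beta\langle u^n,b^n\rangle W_0^n+o_P(1).
$$

The first two terms on the right are tight and independent, and $W$ is not Gaussian. By Cramér's theorem, the only possible limit point of $\langle u^n,b^n\rangle$ is 0. Also $\langle u^n,b\rangle\to0$, since $u^n\to0$ weakly. □

**LEMMA 4.6.** *$\|\hat s^n\|_1\to0$.*

**PROOF.** A Fejér mean of the complex sign of $\hat s^n$ provides a finitely supported real $v^n$ with

$$
\|\hat v^n\|_\infty\le1,\qquad\langle v^n,s^n\rangle\ge\|\hat s^n\|_1-1/n.
$$

We remove its large coefficients with a kernel of Bochner–Fejér type. Fix $N$, and let $j_1,\dots,j_q$ be the positions where $|v^n_j|>1/N$. Then $q\le N^2$. Let $p$ be the law of $\sum_l\xi_lj_l$, with the $\xi_l$ independent and uniform on $\{1,\dots,N\}$, and put

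$$
\nu_j=\sum_x\sqrt{p(x)p(x+j)}.
$$

Then $0\le\nu_j\le1$, and $\nu$ has at most $N^{2N^2}$ nonzero terms. As $\nu$ is an autocorrelation, $\hat\nu\ge0$, and $\int\hat\nu=\nu_0=1$. Moreover,

$$
\nu_{j_l}\ge\sum_x\min\{p(x),p(x+j_l)\}\ge1-1/N.
$$

So $u_j^n=(1-\nu_j)v_j^n$ satisfies $\|\hat u^n\|_\infty\le2$, $\|u^n\|_\infty\le1/N$ and

$$
|\langle u^n-v^n,s^n\rangle|\le N^{2N^2}\|s^n\|_\infty.
$$

Let $N=N_n\to\infty$ so slowly that the right side tends to 0, and apply Lemma 4.5. □

**LEMMA 4.7.** *$\|s^n\|\to0$.*

**PROOF.** Choose an odd, continuous, compactly supported $h$ with $|h|\le1$ and $\gamma=EWh(W)>0$. Put $H_n=\sum_js_j^nh(W^n_{-j})$, so that $EH_n^2\le4$. We evaluate $Ef(X_0^n)H_n$ in two ways.

The processes $f(X^{[L]})$ and $h(W^n)$ are centered and jointly stationary, with spectral densities bounded uniformly in $n$. By Cauchy–Schwarz, their cross-spectral density is bounded by a constant $C_L$. Hence

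$$
|Ef(X_0^{[L]})H_n|\le C_L\|\hat s^n\|_1\to0.
$$

With (4.3), this gives $Ef(X_0^n)H_n\to0$.

On the other hand, write $X_0^n=V_j+b_j^nW_{-j}^n$, where $V_j$ is independent of $W^n_{-j}$. Since $Eh(W_0^n)=0$, Taylor's formula gives

$$
Ef(X_0^n)h(W_{-j}^n)=b_j^n\,Ef'(V_j)\,EW_0^nh(W_0^n)+O((b_j^n)^2).
$$

Also $|Ef'(V_j)-Ef'(X_0^n)|\le E\min(1,|b_j^nW_0^n|)$. By tightness, there is a bounded nondecreasing function $\omega$, not depending on $n$, with $\omega(0+)=0$ and

$$
\big|Ef(X_0^n)H_n-\{\beta\gamma+o(1)\}\langle s^n,b^n\rangle\big|\le\sum_j|s_j^nb_j^n|\,\omega(|b_j^n|).
$$

Splitting the sum at $|b_j^n|=x$ bounds it by $2\omega(x)+x^{-2}\|s^n\|_\infty\sup\omega$. So it tends to 0. Finally, $\langle s^n,b^n\rangle=\|s^n\|^2+o(1)$. Comparing the two evaluations gives $\beta\gamma\|s^n\|^2\to0$. □

**PROOF OF THEOREM 4.1.** Apply Lemma 4.7 to each output coordinate. Along a subsequence, the shifted filters $b_i^n$ converge to $ca_1$ in $\ell^2$. Hence $|c|=1$ and $D(a_1,b_i^n)\to0$. As $W^i$ is not Gaussian, neither is $W^{n,i}$ for large $n$. This contradicts the choice of the $X^n$. □

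## 5. Reconstruction of the inputs

In this section $Y=0$ and $R=r$, and the candidates have no Gaussian inputs. The results of Section 3 hold with the same proofs.

**DEFINITION.** The input $Z^k$ is *recoverable* if $Z_0^k$ is a limit in probability of affine functions of finitely many $X_t$.

Those affine functions may use full knowledge of the system. We cannot simply invert the estimated filters, since inversion is not continuous in $\ell^2$. We read the inputs off the transportation plan instead.

Hold the data fixed. An optimal plan, extended by conditional independence, couples a uniform $I\in\{0,\dots,n-m\}$ with a copy $X^n$ of the fit and its inputs $W^{n,i}$, so that

$$
E\,\frac1m\sum_{j=1}^m\rho(X_{I+j},X_j^n)=w_m(P_n,\hat Q_n). \tag{5.1}
$$

Let $J$ be independent and uniform on $\{1,\dots,m\}$. For $1\le t\le n$, let $\hat Z_t^i$ be a median of $W_J^{n,i}$ given $I+J=t$.

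**THEOREM 5.1.** *Suppose $Y=0$, $R=r$ and $Z^k$ is recoverable. Almost surely there are indices $i_n$, delays $\sigma_n=O(\sqrt m)$ and numbers $\alpha_n,\beta_n$ such that*

$$
\frac1n\sum_{t=1}^n\min\big(1,|\alpha_n\hat Z_t^{i_n}+\beta_n-Z^k_{t+\sigma_n}|\big)\to0.
$$

**PROOF.** Choose affine functions $H^\nu$ with $H^\nu(X)\to Z_0^k$ in probability, and write $H_t^\nu$ for their shifts. Fix a realization for which Lemma 3.4 holds, and for which the ergodic theorem holds for each $\min(1,|H_t^\nu(X)-Z_t^k|)$. It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

By Theorem 4.1, after permuting, scaling and shifting the fitted inputs, their filters satisfy $b_i^n\to a_i$ in $\ell^2$. The shifts are $O(\sqrt m)$ because the fit has span at most $\sqrt m$. Center these inputs at medians and call them $\tilde W^{n,i}$. Their symmetrizations satisfy (S), so they are tight by Lemma 4.2. Along a subsequence, $(X^n,\tilde W^n)$ converges in finite-dimensional distributions to some $(X',W)$, with $X'\overset d=X$.

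The symmetrization of

$$
X_0^n-\sum_i\sum_{|j|\le L}b_i^n(j)\tilde W_{-j}^{n,i}
$$

tends to 0 in probability as $n\to\infty$ and then $L\to\infty$. For the large inputs this follows from Lemma 4.3 and (4.1). For the others it follows from Chebyshev's inequality and the $\ell^2$ convergence. Thus $X'$ is a linear process with filters $a_i$ and inputs $W^i$, with suitable centering constants.

The inputs $Z^i_j$ are independent and nonconstant. So the coefficient of each of them in $H^\nu(X)-Z_0^k$ tends to 0. The same coefficients multiply the $W_j^i$ in $H^\nu(X')-W_0^k$, which converges in probability because $X'\overset d=X$. Its limit is therefore a tail function of $W$, hence constant. Adjusting the centering, we have $H^\nu(X')\to W_0^k$.

Given $\gamma>0$, we can now fix $H=H^\nu$ so that, for all large $n$,

$$
E\min(1,|H(X)-Z_0^k|)<\gamma,\qquad E\min(1,|H(X^n)-\tilde W_0^{n,k}|)<\gamma. \tag{5.2}
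$$

Write $\tilde W^{n,k}_{j+\sigma_n}=\alpha_nW_j^{n,i_n}+\beta_n$ and $J'=J+\sigma_n$. In variation, $J'$ is asymptotically uniform on $\{1,\dots,m\}$ and $I+J'$ on $\{1,\dots,n\}$. Since (5.1) tends to 0 and $X_0^n$ is tight,

$$
H_{J'}(X^n)-H_{I+J'}(X)\to0
$$

in probability. Combine this with (5.2) and the ergodic theorem. As $\gamma$ is arbitrary,

$$
\alpha_nW_J^{n,i_n}+\beta_n-Z^k_{I+J+\sigma_n}\to0
$$

in probability. Given $I+J=t$, the last term is a constant. The conditional medians therefore approach it outside a set of times of vanishing frequency. □

## 6. Examples

### 6.1. *One sensor*

Let $d=1$, and let $a_1$ be a wavelet whose transfer function vanishes outside an arbitrarily narrow band. Then no inverse filter exists. Theorem 3.1 still estimates the wavelet, including its phase, under colored Gaussian noise. If several different wavelets are superposed in the one trace, it estimates all of them.

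If instead $r=1$, $Y=0$, the input has finite variance and the transfer function is nonzero almost everywhere, then the shifts of $a_1$ span $\ell^2$. The input is recoverable and Theorem 5.1 applies, even when the inverse transfer function is not square integrable.

### 6.2. *Structural moving averages*

In econometrics the $Z^k$ are shocks and the $a_k$ their impulse responses. Theorem 3.1 estimates the responses to independent i.i.d. non-Gaussian shocks, up to scale and delay, with no lag order or fundamentalness assumption. The shocks may have infinite mean and may outnumber the observed series. Filters supported at lag 0 give noisy overcomplete independent component analysis.

## 7. Discussion

### 7.1. *The role of the metric*

Donoho (1988) obtains one-sided confidence statements by pairing semicontinuity with a distribution-free metric. The metric $\bar d$ has a weaker property: the fit converges in it at every system, but at no guaranteed speed. Continuous functionals, such as the filters, can then be estimated. They are also robust, as in the theory of Papantoni-Kazakos and Gray (1979).

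Semicontinuity no longer suffices. Taking $K=r-1+d$ in Theorem 4.1 shows that $r$ is lower semicontinuous for $\bar d$, and yet Theorem 2.1 rules out its estimation.

### 7.2. *What is not claimed*

The estimator is an existence result and is not designed for practical sample sizes. No rate of convergence is asserted. When $R>r$, the extra estimates need not mean anything. The input laws are not estimated in general, since a Gaussian component of an input can be transferred to the noise.

## APPENDIX

The following uniqueness lemma was used on the group $G$ of Section 4.2. The classical Darmois–Skitovich argument [Kagan, Linnik and Rao (1973)] removes finitely many terms from a functional equation by differencing. Here there are infinitely many terms, and we smooth them by averaging.

**LEMMA A.1.** *Let $G$ be a torsion-free abelian group. Consider two linear processes indexed by $G$, each with finitely many symmetric inputs, filters in $\ell^2(G;\mathbf R^d)$ and convergent series. Suppose that on each finite subset of $G$ they have the same law, after an independent centered Gaussian vector is added to each. Then every nonzero filter with a non-Gaussian input in the first process is a multiple of a shift of a filter with a non-Gaussian input in the second.*

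**PROOF.** Discard zero filters, and absorb Gaussian inputs into the Gaussian vectors. Sort the remaining filters of both processes into classes under shift and scale, with unit representatives $e_1,\dots,e_q$. After merging, each process has one input per class, possibly zero.

Choose $\delta>0$ so that the characteristic functions of all these inputs are at least $1/2$ on $[-\delta,\delta]$. Let $\theta_c$ be the difference of the two log characteristic functions in class $c$. Let $\omega_c(s)$ be the sum of $E\min(1,s^2Z^2)$ over the two inputs $Z$ of that class.

Let $\mathcal X$ be the family of all shifts of the $e_c$, and write $\theta_x,\omega_x$ for the functions of the class of $x$. No two members of $\mathcal X$ are proportional, because a nonzero $\ell^2$ function on a torsion-free group cannot have periodic modulus. By the three-series theorem, $\sum_x\omega_x(x(\tau))<\infty$ at each coordinate $\tau\in G\times\{1,\dots,d\}$. For $u$ supported on any fixed finite set, with $\|u\|\le\delta$, the hypothesis gives

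$$
\sum_{x\in\mathcal X}\theta_x(\langle x,u\rangle)=\text{a quadratic form in }u, \tag{A.1}
$$

with absolute convergence.

Write $\Delta_s$ for the forward difference. A real characteristic function satisfies $|\Delta_s^2\phi|\le2\{1-\phi(s)\}$ and $|\Delta_s\phi|^2\le2\{1-\phi(s)\}$. Expanding the logarithm gives, for $p\ge2$,

$$
|\Delta_s^p\theta_x(y)|\le C_p\,\omega_x(s), \tag{A.2}
$$

as long as all arguments lie in $[-\delta,\delta]$.

*Each $\theta_c$ is smooth near 0.* Fix $e=e_c$ and a coordinate $\tau_0$ with $e(\tau_0)\ne0$. Put $v=\mathbf 1_{\tau_0}/e(\tau_0)$ and $\lambda_x=\langle x,v\rangle$. Both $\sum\lambda_x^2$ and $\sum\omega_x(\lambda_x)$ are finite. Let $\mathcal X'$ be the countable set of $x\ne e$ with $\lambda_x\ne0$.

There are finitely supported vectors $w_x$, $x\in\mathcal X'$, and a constant $B$, such that

$$
\langle e,w_x\rangle=0,\qquad\langle x,w_x\rangle=1,\qquad\Big\|\sum\alpha_xw_x\Big\|^2\le B\sum\alpha_x^2. \tag{A.3}
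$$

To construct them, choose a coordinate of largest modulus for each representative, and shift it to a coordinate $\tau_x$ for each $x$. The map $x\mapsto\tau_x$ is at most $q$-to-one, and $|x(\tau_x)|\ge c_0>0$. The vector $\mathbf 1_{\tau_x}-e(\tau_x)v$ is the image of $\mathbf 1_{\tau_x}$ under a fixed bounded operator, and it is orthogonal to $e$. Its inner product with $x$ is $x(\tau_x)-e(\tau_x)\lambda_x$, which has modulus at least $c_0/2$ for all but finitely many $x$. Divide by this number to get $w_x$. For each exceptional $x$, linear independence of $e$ and $x$ provides a finitely supported $w_x$ satisfying the two equalities.

Fix $p\ge3$. Let the $\xi_x$ be independent, each a sum of $p$ independent uniform variables on $[0,1]$. For finite $J\subset\mathcal X'$ put

$$
u_J=\varepsilon\sum_{x\in J}\lambda_x\xi_xw_x.
$$

By (A.3), we can choose $\varepsilon\in(0,1)$ so that always $\|u_J\|\le\delta/2$. Evaluate (A.1) at $u_J+tv$ for $|t|\le t_0=\delta/(2\|v\|)$. Apply $\Delta_h^p$ in $t$, with $0<h\le1$, and take expectations. The right side vanishes, as do the terms with $\lambda_x=0$. The term $x=e$ gives $\Delta_h^p\theta_c(t)$.

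For $x\in J$, the argument of $\theta_x$ is $y+\lambda_x(t+\varepsilon\xi_x)$, with $y$ independent of $\xi_x$. Averaging over $\xi_x$ produces a function of $t$ whose $p$th derivative is

$$
\varepsilon^{-p}\Delta^p_{\varepsilon\lambda_x}\theta_x(y+\lambda_xt).
$$

By (A.2), this term contributes at most $C_p\varepsilon^{-p}h^p\omega_x(\lambda_x)$. A term with $x\in\mathcal X'\setminus J$ contributes at most $C_p\omega_x(\lambda_x)$. Letting $J$ increase to $\mathcal X'$, we get

$$
|\Delta_h^p\theta_c(t)|\le C_p'h^p\qquad\text{whenever }[t,t+ph]\subset[-t_0,t_0].
$$

So the $p$th distributional derivative of $\theta_c$ is bounded on $(-t_0,t_0)$. As $p$ is arbitrary, $\theta_c$ is smooth there.

*Only finitely many Taylor coefficients are nonzero.* Let $\gamma_{c,p}$ be the $p$th Taylor coefficient of $\theta_c$ at 0. Those of orders 0 and 1 vanish. For finitely supported $u$ we have $\sum_x\langle x,u\rangle^2<\infty$, so (A.1) may be expanded along the ray through $u$. This gives

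$$
\sum_c\gamma_{c,p}\sum_{x\text{ in class }c}\langle x,u\rangle^p=0,\qquad p\ge3. \tag{A.4}
$$

For $x\ne e_c$ we have $|\langle x,e_c\rangle|<1$, and only finitely many of these numbers exceed $1/2$. Approximating $e_c$ therefore yields a finitely supported $u_c$ with

$$
\langle e_c,u_c\rangle=1,\qquad\sup_{x\ne e_c}|\langle x,u_c\rangle|<1.
$$

Taking $u=u_1,\dots,u_q$ in (A.4) gives $q$ homogeneous equations whose matrix tends to the identity as $p\to\infty$. Hence $\gamma_{c,p}=0$ for all $c$ and all large $p$.

*Conclusion.* Suppose a class $c$ occurs only in the first process. Then $\theta_c$ is the log characteristic function of its merged input. That input has all moments and only finitely many nonzero cumulants. Its moment series is thus an entire function of the form $\exp(\text{polynomial})$, and equals its characteristic function. By Marcinkiewicz's theorem the input is Gaussian. By Cramér's theorem so are the inputs merged into it, a contradiction. □
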